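\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Sym}{\mathrm{Sym}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Second-order minimax density estimation with circular data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wrapped flat-top kernel estimators have mean integrated squared error $O(n^{-2r/(2r+1)})$ when the circular density has Sobolev smoothness $r$. The best constant in this rate is Pinsker's, and a kernel estimator attains it. This study determines how much can be gained beyond that constant. For $0<r<1/2$, we prove that the minimax risk is $R_n^{\circ}-\{\gamma_r+o(1)\}(R_n^{\circ})^2$, where $R_n^{\circ}$ is Pinsker's value and $\gamma_r>0$ is an explicit double integral. The second term is polynomially larger than $1/n$. It comes from interactions among triples of frequencies, and no estimator with a non-random kernel attains it. For $r\ge1/2$, and for exponentially decaying characteristic functions, we prove that the best kernel estimator is minimax up to $O(1/n)$. Thus $r=1/2$ is the exact threshold for this phenomenon.
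\end{abstract}

\section{Introduction}
Let $\Theta_1,\dots,\Theta_n$ be independent angles with circular density $f$ and characteristic function $\phi_t(f):=\int_0^{2\pi}f(\theta)e^{it\theta}d\theta$, $t\in\mathbb Z$. The usual estimator of $f$ is the kernel estimator
\[
\hat f_K(\theta):=\frac1n\sum_{l=1}^nK(\theta-\Theta_l),
\]
and the usual criterion is the mean integrated squared error $\MISE[\hat f]:=\E\int_0^{2\pi}(\hat f-f)^2d\theta$.

Flat-top kernels exploit any degree of smoothness \citep{PR99}. \citet{Ts26} studies their wrapped versions $\hat f_{\nu,c}$, whose Fourier coefficients equal one up to frequency $\nu$ and vanish beyond $c\nu$. Theorem 3 of that paper states that
\begin{equation}\label{eq:source}
\MISE[\hat f_{\nu,c}]\le\frac{C_r(f)}{\nu^{2r}}+\frac{c\nu}{\pi n},\qquad C_r(f):=\frac1{2\pi}\sum_{t}|t|^{2r}|\phi_t(f)|^2,
\end{equation}
for every $r>0$. Its Theorem 4 gives the rate $(\log n)^{1/\alpha}/n$ when $\phi_t(f)$ decays exponentially in $|t|^\alpha$.

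The first-order theory behind \eqref{eq:source} is known. Over the densities with $C_r(f)\le L$, the smallest maximal MISE is asymptotic to
\begin{equation}\label{eq:pinsker}
R_n^{\circ}:=\{(2r+1)L\}^{1/(2r+1)}\left\{\frac{r}{\pi(r+1)n}\right\}^{2r/(2r+1)}.
\end{equation}
This constant was found by \citet{Pi80} for Gaussian white noise and by \citet{EP82} for densities. For non-integer and small $r$, and for adaptive versions, see \citet{Da05} and \citet{Ef08,Ef09}. In these results a linear estimator is optimal up to a factor $1+o(1)$.

The remainder has been studied in the Gaussian model by \citet{BL95} and \citet{Al25}. The latter shows that non-linear estimators can improve on linear ones by a relative amount of at most $O(n^{-1/(4r+2)}\sqrt{\log n})$. Density estimation is asymptotically equivalent to the Gaussian model for H\"older smoothness above $1/2$ \citep{Nu96}, and the equivalence fails at $1/2$ \citep{BZ98}. Neither fact determines the remainder of the MISE, and we know of no earlier work that identifies it for densities.

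This study finds the second-order term for all $r<1/2$, the range that admits densities with jumps. The term is negative, so it gives an upper bound below both \eqref{eq:source} and Pinsker's bound. Its relative size is $n^{-2r/(2r+1)}$, which for $r<1/4$ exceeds what the bound of \citet{Al25} allows in the Gaussian model. We also show that no gain larger than $O(1/n)$ is possible in the smoother classes.

Section \ref{sec:main} states the results, and Section \ref{sec:conc} discusses what remains open. The Appendix contains all proofs.

\section{Minimax properties of circular density estimators}\label{sec:main}
Fix $L>0$. Let $\cF$ be the set of all circular densities with
\[
\frac1{2\pi}\sum_{t\ne0}A(t)^2|\phi_t(f)|^2\le L,
\]
where $A$ corresponds to one of the first two conditions of \citet{Ts26}:
\begin{itemize}
\item[C1)] $A(t)=|t|^r$ with $r>0$;
\item[C2)] $A(t)=\exp(\tau|t|^\alpha/2)$ with $\alpha,\tau>0$.
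\end{itemize}
The densities are not assumed to be bounded, or bounded away from zero. Put
\[
R_n:=\inf_{\hat f}\sup_{f\in\cF}\MISE[\hat f],\qquad R_n^{K}:=\inf_{K}\sup_{f\in\cF}\MISE[\hat f_K].
\]
The first infimum is over all estimators, and the second is over all non-random square-integrable kernels.

\begin{definition}
Let $\nu$ be the unique solution of $\sum_{t\neq0}A(t)\{A(\nu)-A(t)\}_+=2\pi nL$ with $\nu>1$. For $t\ne0$, set
\[
a_t:=\frac{A(t)}{A(\nu)},\quad b_t:=\min(a_t,1),\quad \lambda_t:=1-b_t,\quad s_t:=\frac{\lambda_t}{b_t},\quad d_t:=(a_t^2-b_t^2)^{1/2},
\]
and let $P:=\sum_{t\ne0}\lambda_t$.
\end{definition}

The $\lambda_t$ are Pinsker's weights. Our benchmark is his linear calculation, carried out to the precision needed here.

\begin{theorem}\label{th:kernel}
Under Condition C1) or C2), $R_n^K=P/(2\pi n)+o(n^{-1})$. The same expansion holds for $\sup_{f\in\cF}\inf_K\MISE[\hat f_K]$. Under Condition C1), $P/(2\pi n)=R_n^\circ+O(n^{-1})$.
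\end{theorem}

Under Condition C1), $a_t=a(t/\nu)$ with $a(u):=|u|^r$. We define the functions $b,\lambda,s,d$ of $u\neq0$ accordingly. For a point of the plane
\[
\cT:=\{(u_1,u_2,u_3):u_1+u_2+u_3=0\},
\]
the subscripts $1,2,3$ denote evaluation at $u_1,u_2,u_3$. We put
\[
\Pi:=b_1b_2b_3,\quad m_1:=s_1(s_2+s_3),\quad m_2:=s_2(s_1+s_3),\quad m_3:=s_3(s_1+s_2).
\]

\begin{definition}\label{def:gamma}
Let $0<r<1/2$. For $u_1,u_2\in(0,1)$ and $u_3=-u_1-u_2$, let
\[
\beta:=\frac{b_1m_1+b_2m_2+b_3m_3}{b_1+b_2+b_3+d_3^2/(\lambda_1\lambda_2)}.
\]
The second-order constant is $\gamma_r:=\pi(r+1)^2J_r/(2r^2)$, where
\begin{equation}\label{eq:J}
J_r:=\int_0^1\!\!\int_0^1\left\{\Pi\sum_{i=1}^3b_i(m_i-\beta)^2+\frac{d_3^2\beta^2}{s_1s_2}\right\}du_1du_2 .
\end{equation}
\end{definition}

The value $\beta$ minimizes the integrand. Replacing it by zero bounds the integrand by a multiple of $u_1^{-r}+u_2^{-r}$, so $J_r<\infty$. The last term is positive when $u_1+u_2>1$, so $J_r>0$.

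\begin{theorem}\label{th:main}
Assume Condition C1) with $0<r<1/2$. Then
\[
R_n=R_n^\circ-\{\gamma_r+o(1)\}(R_n^\circ)^2 .
\]
This expansion is attained by estimators that take their values in $\cF$, and are therefore non-negative and integrate to one.
\end{theorem}

\begin{remark}
With $C_r(f)=L$, the minimum of \eqref{eq:source} over $\nu$ is $\{c(r+1)(2r+1)/(2r^2)\}^{2r/(2r+1)}R_n^\circ$, which exceeds $R_n^\circ$. Since $(R_n^\circ)^2\asymp n^{-4r/(2r+1)}\gg n^{-1}$, Theorems \ref{th:kernel} and \ref{th:main} give
\[
R_n^K-R_n\sim\gamma_r(R_n^\circ)^2 .
\]
Kernel estimators thus miss the whole second-order term, even if the kernel is chosen with knowledge of $f$. The constant $\gamma_r$ does not depend on $L$.
\end{remark}

\begin{remark}
Extend $\beta$ to $\cT$ by invariance under permutations and under $u\mapsto-u$, with $\beta=0$ when at least two of the $|u_i|$ are $\ge1$. Set
\begin{equation}\label{eq:Hstar}
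H^*(u_1,u_2,u_3):=b_1(\beta-m_1)/2 .
\end{equation}
With $\hat\phi_t$ the empirical characteristic function, the gain comes from replacing $\lambda_t\hat\phi_t$ by
\[
\lambda_t\hat\phi_t+\sum_{j+k=t,\ jk\neq0}H^*(-t/\nu,j/\nu,k/\nu)\,b_jb_k\hat\phi_j\hat\phi_k .
\]
The proof uses smoothed and truncated versions of this rule against nearly least favourable priors, and then applies the minimax theorem. We do not claim that the displayed rule is itself minimax.
\end{remark}

\begin{theorem}\label{th:smooth}
Assume Condition C1) with $r\ge1/2$, or Condition C2). Then
\[
R_n=\frac{P}{2\pi n}+O(n^{-1}).
\]
Under Condition C2) with $\alpha\ge1$, this equals $(\tau^{-1}\log n)^{1/\alpha}/(\pi n)+O(n^{-1})$, and the wrapped sinc kernel attains it.
\end{theorem}

\begin{remark}
Under Condition C1), it follows that $R_n^K-R_n=O(n^{-1})$ if and only if $r\ge1/2$. Under the third condition of \citet{Ts26}, finite support of $\phi_t(f)$, both risks are already $O(n^{-1})$.
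\end{remark}

\section{Conclusion}\label{sec:conc}
For Sobolev smoothness below $1/2$, we obtained the exact second-order term of the minimax MISE and showed that non-random kernels cannot attain it. In the smoother classes, the best kernel estimator is minimax up to $O(1/n)$.

The results are asymptotic, and we have not examined small samples. The estimator in Theorem \ref{th:main} depends on $r$ and $L$ and is not given in closed form. It remains open whether a simple estimator, or one that does not use $r$ and $L$, has the same second-order risk.

\appendix
\section{Proofs}

\paragraph{Notation.}
Sequences are indexed by $\mathbb Z$, vanish at $0$, and satisfy $u_{-t}=\bar u_t$. They are multiplied coordinatewise. We write $\langle u,v\rangle:=\sum_tu_t\bar v_t$, $\|u\|^2:=\langle u,u\rangle$ and $u^\vee(\theta):=n^{-1/2}\sum_tu_te^{-it\theta}$. For $t\ne0$, let
\[
x_t:=\sqrt n\,\phi_t(f),\qquad y_t:=n^{-1/2}\sum_le^{it\Theta_l},
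\]
and put
\[
\xi:=y-x,\qquad \rho:=x-\lambda y=bx-\lambda\xi=by-\xi,\qquad g:=2\pi f=1+x^\vee .
\]
The constraint defining $\cF$ is $\|ax\|^2\le B:=\sum_tb_t\lambda_t$. Hence
\[
\sigma(f):=B-\|bx\|^2\ge\|dx\|^2 .
\]
Since $\E_f|\xi_t|^2=1-|\phi_t|^2$ and $B+\sum\lambda_t^2=P$, we have
\begin{equation}\label{eq:lin}
\E_f\|\rho\|^2=P-\sigma(f)-\sum_{t\ne0}\lambda_t^2|\phi_t|^2,\qquad \sum_{t\neq0}|\phi_t|^2\le2\pi L .
\end{equation}

Let $\eps:=\nu/n$, $\eta:=\sqrt{\nu\eps}$ and $\zeta:=n^{-1}\sum_ts_t$. The letters $C,\delta$ denote positive constants that may change between occurrences. Under C1), $B\asymp\nu\asymp n^{1/(2r+1)}$ and $\sum s_t\le2\nu^r\sum_{1\le t<\nu}t^{-r}$. Under C2), the term $t=\lfloor\nu/2\rfloor$ in the equation for $\nu$ gives $A(\nu)\le Cn^{1-\delta}$, and $\sum s_t\le CA(\nu)$. Therefore:
\begin{itemize}
\item in all cases, $\eps+\zeta=O(n^{-\delta})$;
\item in the cases of Theorem \ref{th:smooth}, $\nu\zeta=O(1)$;
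\item in the case of Theorem \ref{th:main}, $\zeta\asymp\eps\asymp\nu^{-2r}$ and $\eta\to\infty$.
\end{itemize}

We write $Z=O_m(c_n)$ if $(\E|Z|^q)^{1/q}=O(c_n)$ for every fixed $q\ge2$. The following standard facts are used.
\begin{itemize}
\item[(T1)] A sum of independent centred variables bounded by $c_n$, with total variance at most $v_n^2$, is $O_m(v_n+c_n)$ (Bernstein).
\item[(T2)] Let $Z_l$ be independent centred matrices of dimension $O(n)$ with $\|Z_l\|\le c_n$, such that $\sum\E Z_lZ_l^*$ and $\sum\E Z_l^*Z_l$ have norm at most $v_n^2$. Then $\|\sum Z_l\|=O_m(v_n\sqrt{\log n}+c_n\log n)$. For fixed matrices with independent Gaussian coefficients, the bound is $O_m(v_n\sqrt{\log n})$ \citep{Tr12}.
\item[(T3)] The $L^q$ norms of a polynomial of bounded degree in independent Gaussian variables, or in independent signs, are equivalent (hypercontractivity).
\item[(T4)] A trigonometric polynomial $G$ of degree $O(\nu)$ satisfies $\|G\|_\infty\le C\nu^{1/q}\|G\|_q$ (Nikolskii).
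\end{itemize}

\begin{proof}[Proof of Theorem \ref{th:kernel}]
By \eqref{eq:lin} and Parseval's identity, the kernel with integral one and Fourier coefficients $\lambda_t$ has MISE at most $P/(2\pi n)$ on $\cF$.

Conversely, let $x_t=\pm\sqrt{s_t}$ with independent signs for $t>0$. Then $\|ax\|^2=B$. By (T3), (T4) and $\zeta=O(n^{-\delta})$, we have $\E\|x^\vee\|_\infty\to0$. So for large $n$, some choice of signs defines a density in $\cF$. At this density, a kernel with coefficient $k$ at frequency $t$ contributes
\[
|1-k|^2s_t+|k|^2(1-s_t/n)\ge(1-s_t/n)\lambda_t
\]
to $2\pi n\MISE$. The sum over $t$ is at least $P-\zeta$.

Under C1), $P$ is the minimum over $v>0$ of $\sum_{t\ne0}(1-|t/v|^r)_+^2+2\pi nLv^{-2r}$. Indeed, this function is convex in $v^{-r}$ and stationary at $v=\nu$. The sum equals $4r^2v/\{(r+1)(2r+1)\}+O(1)$ uniformly in $v$. Minimizing gives $P=2\pi nR_n^\circ+O(1)$.
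\end{proof}

For a prior $\mu$ on $\cF$, let $\E_*$ denote expectation given the sample, and put
\[
\cE(\mu):=\E\sigma(f)+\E\|\E_*\rho\|^2 .
\]

\begin{lemma}\label{lem:red}
We have $2\pi nR_n=P-\inf_\mu\cE(\mu)+O(1)$. The value of $R_n$ is unchanged if estimators are required to take values in $\cF$.
\end{lemma}

\begin{proof}
The set $\cF$ is convex and compact in $L^2$, and projection onto it does not increase the loss. The risk of an $\cF$-valued estimator is continuous in $f$. The average risk is therefore continuous and affine on the weakly compact convex set of priors, and it is convex in the estimator. Under these conditions the minimax theorem of \citet{Fa53} allows the infimum and supremum to be exchanged. So $R_n$ is the supremum of the Bayes risks. The Bayes risk multiplied by $2\pi n$ is
\[
\E\|x-\E_*x\|^2=\E\|\rho\|^2-\E\|\E_*\rho\|^2 .
\]
Now apply \eqref{eq:lin}.
\end{proof}

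We have $R_n^\circ\sim P/(2\pi n)\sim r\eps/\{\pi(r+1)\}$, so $J_r\eta^2/(2\pi n)\sim\gamma_r(R_n^\circ)^2$. Since $\eta\to\infty$, Theorem \ref{th:main} reduces to
\begin{equation}\label{eq:goal}
\inf_\mu\cE(\mu)=\{J_r+o(1)\}\eta^2 .
\end{equation}
Write $J_r=J'+J''$ for the integrals of the two terms in \eqref{eq:J}. Integrals over $\cT$ are taken with respect to $du_2du_3$, which is invariant under permutations. Up to a null set, $\cT$ consists of six copies of the quadrant $u_1,u_2>0$. The function $H^*$ vanishes when two of the $|u_i|$ are at least one. Hence
\begin{equation}\label{eq:Jprime}
2\int_\cT (H^{*})^2b_2b_3=\frac12\int_\cT\Pi b_1(\beta-m_1)^2=J' .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:main}: upper bound on the risk]
We show that $\liminf\cE(\mu_n)/\eta^2\ge J_r$ for every sequence of priors. Passing to a subsequence, we may assume $\cE(\mu_n)\le C\eta^2$. Every square-integrable statistic $\psi$ then satisfies
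\begin{equation}\label{eq:test}
\cE(\mu_n)\ge\E\sigma+2\E\langle\rho,\psi\rangle-\E\|\psi\|^2,\qquad |\E\langle\rho,\psi\rangle|\le C\eta(\E\|\psi\|^2)^{1/2}.
\end{equation}
Steps 1--3 show that the prior must be locally almost Gaussian. Steps 4 and 5 apply the first inequality to a quadratic statistic.

\medskip\noindent\emph{Step 1: second moments.}
Let $v_t:=\E|x_t|^2$ and $V_t:=\E|y_t|^2=1+(1-1/n)v_t$. Then
\[
\E\rho_t\bar y_t=b_tV_t-1+v_t/n,\qquad \E|\E_*\rho_t|^2\ge|\E\rho_t\bar y_t|^2/V_t .
\]
Since $\sum(v_t/n)^2\le2\pi L$, it follows that
\[
\sum_{t\ne0}(b_tV_t-1)^2/V_t\le C\nu\eps .
\]
If $V_t>2/b_t$, the summand is at least $b_t^2V_t/4\ge\nu^{-2r}V_t/4$. As $\nu^{-2r}\asymp\eps$ and $\sum_{0<|t|<2\nu}1/b_t\le C\nu$, we obtain $\sum_{0<|t|<2\nu}V_t\le C\nu$. Also, $\sum_{|t|\ge2\nu}v_t\le C\E\sigma\le C\nu\eps$. These bounds and the Cauchy--Schwarz inequality give, for every fixed $c>1$,
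\begin{equation}\label{eq:spec}
\E\|g-1\|_2^2\le C\eps,\qquad \sum_{\nu/c\le|t|\le c\nu}|v_t-s_t|=o(\nu).
\end{equation}

\medskip\noindent\emph{Step 2: local statistics.}
Let $\mathcal P$ be the set of smooth complex functions $p$ with compact support in $\mathbb R\setminus\{0,\pm1\}$ and $p(-u)=\overline{p(u)}$. It is stable under multiplication by $b$, $\lambda$, $d$ and $e^{-iu\vartheta}$, $\vartheta\in\mathbb R$. With $p_t:=p(t/\nu)$, define the real functions
\[
[pu](\theta):=\nu^{-1/2}\sum_tp_tu_te^{-it\theta},\qquad k_p(\theta):=\nu^{-1}\sum_tp_te^{-it\theta}.
\]
Then $[py](\theta)=\sqrt\eps\sum_lk_p(\theta-\Theta_l)$ and $\int k_p=0$. Poisson summation gives $|k_p(\theta)|\le C(1+\nu|\theta|)^{-2}$ for $|\theta|\le\pi$. Put
\[
h(\theta):=\nu\int_{-\pi}^{\pi}(1+\nu|\theta'|)^{-2}|g(\theta-\theta')-1|\,d\theta'.
\]
From now on $\theta$ is uniform on the circle and independent of everything else. The expectation $\E$ includes $\theta$, whereas $\E_f$ is conditional on $(f,\theta)$. Young's inequality and \eqref{eq:spec} give $\E h^2\le C\eps$. Moreover,
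\[
\nu\E_f|k_p(\theta-\Theta_1)|\le C(1+h),\qquad \nu|\E_fk_p(\theta-\Theta_1)|\le Ch .
\]
Comparing $f$ with the uniform density, we obtain
\begin{equation}\label{eq:cov}
\Cov_f([py],[p'y])=\int p\,\overline{p'}\,du+o(1)+O(h).
\end{equation}

Fix a finite list $p=(p^i)$ in $\mathcal P$, and consider the real vectors
\[
Y:=[pby],\qquad X:=[pbx],\qquad \Xi:=[p\xi],\qquad U:=[p\rho]=Y-\Xi .
\]
Note that $\E_fY=\E_fU=X$. For a vector $G=(G_i)$ of real functions on the circle, define the sequence
\[
\Psi(G)_t:=\sqrt\nu\sum_i\overline{p^i_t}\,\frac1{2\pi}\int_0^{2\pi}G_i(\theta)e^{it\theta}d\theta .
\]
Parseval's identity gives
\begin{equation}\label{eq:adj}
\langle u,\Psi(G)\rangle=\frac\nu{2\pi}\int[pu]\cdot G\,d\theta,\qquad \|\Psi(G)\|^2\le C\nu\int|G|^2d\theta .
\end{equation}
Taking $\psi=\Psi(F(Y))$ in \eqref{eq:test}, for a vector field $F$, we find
\begin{equation}\label{eq:stein1}
|\E F(Y)\cdot Y-\E F(Y)\cdot\Xi|\le C\sqrt\eps\,(\E|F(Y)|^2)^{1/2}.
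\end{equation}

We evaluate the second term by the leave-one-out argument of Stein's method \citep{St72}. Let $Y':=Y-\sqrt\eps\,k_{pb}(\theta-\Theta_1)$, which does not involve $\Theta_1$. Then
\[
\E_fF(Y)\cdot\Xi=n\sqrt\eps\,\E_f\big[\{F(Y)-F(Y')\}\cdot\{k_p(\theta-\Theta_1)-\E_fk_p(\theta-\Theta_1)\}\big].
\]
For locally Lipschitz $F$ and large $n$, the conditional independence of $Y'$ and $\Theta_1$ yields
\begin{equation}\label{eq:stein2}
|\E_fF(Y)\cdot\Xi|\le C(1+h)\,\E_f\sup_{|z-Y|\le1}|\nabla F(z)| .
\end{equation}
If $F$ has two bounded derivatives, Taylor's formula and \eqref{eq:cov} yield
\begin{equation}\label{eq:stein3}
\E F(Y)\cdot\Xi=\sum_{i,j}\Sigma_{ij}\E\,\partial_jF_i(Y)+o(1),\qquad \Sigma_{ij}:=\int p^i\overline{p^j}\,b\,du .
\end{equation}

\medskip\noindent\emph{Step 3: tails and Gaussian limits.}
Let $M:=\eps^{-1/8}$ and $\omega(z):=\min(|z|,M)$. Put $N:=\E|Y|^2\omega(Y)^8$, which is finite for each $n$. For $F(z)=\omega(z)^8z$, we have $\eps\,\E|F(Y)|^2\le N$ and $|\nabla F|\le C\omega^8$. Furthermore,
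\[
\E\,\omega(Y)^8\le N^{4/5},\qquad \E\,h\,\omega(Y)^8\le C\sqrt\eps\,M^3\sqrt N\le C\sqrt N .
\]
So \eqref{eq:stein1} and \eqref{eq:stein2} give $N\le C(1+\sqrt N+N^{4/5})$, and hence $N\le C$. The function $|z|^2\omega(z)^8$ lies between one and ten times the convex function $\int_0^{|z|}\min(v^9,M^8v)\,dv$. By Jensen's inequality,
\begin{equation}\label{eq:tails}
\E|Y|^2\omega(Y)^8+\E|X|^2\omega(X)^8\le C .
\end{equation}

In particular, $Y$ is bounded in $L^2$. Apply \eqref{eq:stein1} and \eqref{eq:stein3} to sines and cosines. The characteristic function $\varphi$ of any limit law of $Y$ then solves $\nabla\varphi(v)=-\varphi(v)\Sigma v$. Thus $Y$ converges in law to $\mathcal N(0,\Sigma)$.

Given $(f,\theta)$, the vector $Y-X$ is a sum of independent centred terms of size $O(\sqrt\eps)$. By \eqref{eq:cov}, its conditional covariance converges in probability to $(\int p^i\overline{p^j}b^2du)$. Its conditional characteristic function therefore converges in probability to the corresponding Gaussian one. Dividing characteristic functions, we see that $X$ is asymptotically centred Gaussian with covariance $(\int p^i\overline{p^j}b\lambda\,du)$.

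Let $\cG:=\{|X|\le M/2,\ h\le1\}$, an event determined by $(f,\theta)$. By \eqref{eq:tails} and $\E h^2\le C\eps$,
\begin{equation}\label{eq:bad}
\E(1+h)^21_{\cG^c}\le C\eps,\qquad \E|X|^21_{\cG^c}\le CM^2\eps .
\end{equation}

\medskip\noindent\emph{Step 4: quadratic statistics.}
Let $\mathcal K$ be the space of functions on $\cT$ of the form
\[
H(u_1,u_2,u_3)=\sum_{i,j,k}T_{ijk}\,p^i(u_1)p^j(u_2)p^k(u_3),
\]
where $p$ is a finite list in $\mathcal P$ and $T_{ijk}=T_{ikj}$ is real. To such a representation we attach $F_i(z):=\sum_{j,k}T_{ijk}z_jz_k$ and
\[
\psi_H:=\sqrt\eps\,\Psi\big(F(Y)1_{\{|Y|\le M\}}\big),\qquad \psi'_H:=\sqrt\eps\,\Psi\big(F(X)1_\cG\big).
\]
Only $\psi_H$ is a statistic. We claim that
\begin{align}
\E\|\psi_H\|^2&=2\eta^2\int_\cT|H|^2b_2b_3+o(\eta^2),\label{eq:n1}\\
\E\|\psi'_H\|^2&=2\eta^2\int_\cT|H|^2b_2\lambda_2b_3\lambda_3+o(\eta^2),\label{eq:n2}\\
\E\langle\rho,\psi_H\rangle&=\nu\sqrt\eps\,\E[1_\cG F(X)\cdot X]-\eta^2\int_\cT H\,\Pi m_1+o(\eta^2).\label{eq:cross}
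\end{align}

For \eqref{eq:n1}, put $G:=F(Y)1_{\{|Y|\le M\}}$ and $q^{ij}:=\overline{p^i}p^j$. Then
\[
\eta^{-2}\E\|\psi_H\|^2=\sum_{i,j}\frac1{2\pi}\int_{-\pi\nu}^{\pi\nu}k_{q^{ij}}(\vartheta/\nu)\,\E[G_i(\theta)G_j(\theta+\vartheta/\nu)]\,d\vartheta .
\]
Step 3, applied to the list $(p,pe^{-iu\vartheta})$, gives the joint Gaussian limit of $Y(\theta)$ and $Y(\theta+\vartheta/\nu)$. By \eqref{eq:tails}, the product inside the expectation is bounded in $L^{5/2}$, uniformly in $\vartheta$. The expectation therefore converges to its Gaussian value.

The factor $k_{q^{ij}}(\vartheta/\nu)$ is $O((1+|\vartheta|)^{-2})$ and converges to $\int q^{ij}(u)e^{-iu\vartheta}du$. So we may pass to the limit under the integral. In Wick's formula, the product of the means contributes nothing because $q^{ij}(0)=0$. By Fourier inversion, each of the other two pairings contributes $\int_\cT|H|^2b_2b_3$. This proves \eqref{eq:n1}. The same argument with $X$ in place of $Y$ proves \eqref{eq:n2}, since $\Pr(\cG)\to1$.

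For \eqref{eq:cross}, identity \eqref{eq:adj} gives $\E\langle\rho,\psi_H\rangle=\nu\sqrt\eps\,\E\,G\cdot U$. We need $\E\,G\cdot U$ up to $o(\sqrt\eps)$. Since $\E_f|U|\le|X|+C(1+h)$, \eqref{eq:bad} shows that $\cG^c$ contributes $O(M^3\eps)=o(\sqrt\eps)$. On $\cG$, all conditional moments of $Y-X$ and $U-X$ are bounded, by (T1). There, removing the indicator of $|Y|\le M$ costs $O(M^{-q})$ for every $q$.

Next, $\E_fF(Y)\cdot U=F(X)\cdot X+\Lambda$, where
\[
\Lambda:=\sum_{i,j,k}T_{ijk}\{X_i\Cov_f(Y_j,Y_k)+2X_j\Cov_f(U_i,Y_k)+\mathrm{cum}_f(U_i,Y_j,Y_k)\}
\]
and $\mathrm{cum}_f$ is the third conditional cumulant. We have $|\Lambda|\le C(|X|+\sqrt\eps)(1+h)$, so $\E|\Lambda|1_{\cG^c}=O(M\eps)$ by \eqref{eq:bad}. Therefore
\[
\E\,G\cdot U=\E[1_\cG F(X)\cdot X]+\E\Lambda+o(\sqrt\eps).
\]

Averaging $\Lambda$ over $\theta$ retains the frequencies with $t_1+t_2+t_3=0$. With subscripts $1,2,3$ now referring to $t_1,t_2,t_3$, this average is
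\[
\nu^{-3/2}\sum H\,b_2b_3\big\{b_1x_1\E_f\xi_2\xi_3-\lambda_1(x_2\E_f\xi_1\xi_3+x_3\E_f\xi_1\xi_2+\E_f\xi_1\xi_2\xi_3)\big\},
\]
where $H$ is evaluated at $(t_1,t_2,t_3)/\nu$. Direct calculation gives
\begin{align*}
x_1\E_f\xi_2\xi_3&=n^{-1/2}|x_1|^2-\sqrt n\,\phi_1\phi_2\phi_3,\\
\E_f\xi_1\xi_2\xi_3&=n^{-1/2}\big(1-|\phi_1|^2-|\phi_2|^2-|\phi_3|^2+2\phi_1\phi_2\phi_3\big).
\end{align*}
All frequencies involved have modulus of order $\nu$. Over this range $\sum|\phi_t|^2\le C\nu^{-2r}\le C\eps$, and so $\sum|\phi_1\phi_2\phi_3|\le C\sqrt\nu\,\eps^{3/2}$. The terms written with $\phi$ therefore contribute $o(\sqrt\eps)$. By \eqref{eq:spec}, we may replace $\E|x_i|^2$ by $s_i$. Since $b_1s_1=\lambda_1$,
\[
\E\Lambda=-\sqrt\eps\int_\cT H\,b_2b_3\lambda_1(s_2+s_3)+o(\sqrt\eps)=-\sqrt\eps\int_\cT H\,\Pi m_1+o(\sqrt\eps).
\]
This proves \eqref{eq:cross}.

\medskip\noindent\emph{Step 5: the cubic term.}
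The first term in \eqref{eq:cross} depends on third moments of the prior, which we do not control. We choose $H$ so that $\E\sigma$ compensates for it.

Let $\Sym$ denote averaging over permutations of the three arguments. For $H^0,D\in\mathcal K$, take
\[
H:=H^0-\Sym H^0+d_1D .
\]
Represent $H$ by a list containing the factors of $H^0$, the factors of $D$, and $d$ times the factors of $D$. The tensor of $H^0-\Sym H^0$ has zero symmetrization, so it contributes nothing to $F(X)\cdot X$. Since $db=d$, identity \eqref{eq:adj} gives
\[
2\nu\sqrt\eps\,\E[1_\cG F(X)\cdot X]=2\E\langle dx,\psi'_D\rangle\ge-\E\sigma-\E\|\psi'_D\|^2 .
\]
Together with \eqref{eq:test} and \eqref{eq:n1}--\eqref{eq:cross}, this yields
\begin{equation}\label{eq:dual}
\liminf\frac{\cE(\mu_n)}{\eta^2}\ge-2\int_\cT\big(H\,\Pi m_1+|H|^2b_2b_3+|D|^2b_2\lambda_2b_3\lambda_3\big).
\end{equation}

Inequality \eqref{eq:dual} extends to all real even $H^0,D\in L^2(\cT)$ that have bounded support and are symmetric in $(u_2,u_3)$. Indeed, $\Pi m_1$ is bounded, so the right side is $L^2$-continuous on functions supported in a fixed bounded set. By the Stone--Weierstrass theorem, such $H^0$ and $D$ are $L^2$ limits of sums of products of smooth real functions, each even or odd and supported away from $0,\pm1$. By evenness, only products with zero or two odd factors are needed. These have the required form, because $i$ times an odd factor lies in $\mathcal P$.

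Now choose $D:=-\beta d_1/(2\lambda_2\lambda_3)$ when $|u_2|,|u_3|<1$, and $D:=0$ otherwise. The definition of $\beta$ says exactly that $\Sym H^*=\Sym(d_1D)$. So the choice $H^0:=H^*-d_1D$ gives $H=H^*$.

In the coordinates of Definition \ref{def:gamma}, $s_3\le\min(s_1,s_2)$, and hence
\begin{equation}\label{eq:betabd}
0\le\beta\le\max_im_i\le2s_1s_2 .
\end{equation}
Also $b_i\beta\le\sum_jb_jm_j\le2\sum_js_j$. Thus $H^*$ and $D$ are $O(\sum_i|u_i|^{-r})$ and have bounded support. They belong to $L^2$ because $r<1/2$.

Finally,
\[
2\int_\cT D^2b_2\lambda_2b_3\lambda_3=J'',\qquad -2\int_\cT H^*\Pi\beta=-2\int_\cT d_1D\,\Pi\beta=2J'',
\]
and \eqref{eq:Jprime} gives $-2\int_\cT H^*\Pi(m_1-\beta)=2J'$. The right side of \eqref{eq:dual} therefore equals $2J'+2J''-J'-J''=J_r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}: lower bound on the risk]
We construct priors with $\cE(\mu_n)\le\{J_r+o(1)\}\eta^2$ by a quadratic perturbation of the Gaussian prior of \citet{Pi80}. Let $z_t$, $1\le t<\nu$, be independent circular complex Gaussian variables with $\E|z_t|^2=s_t$, and let $z_t=0$ for $t\ge\nu$.

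\medskip\noindent\emph{Step 1: bilinear forms.}
Consider real arrays $\Gamma(t,j)=\Gamma(-t,-j)$ that are bounded uniformly in $n$ and vanish unless $0<|t|,|j|\le3\nu$. We write $\mathbf 1$ for the array equal to one on this range. Put
\[
(u\star_\Gamma v)_t:=n^{-1/2}\sum_j\Gamma(t,j)u_jv_{t-j}.
\]
For $v=z$, and for $v=\xi$ uniformly over densities with $g\le2$, we have
\begin{equation}\label{eq:op}
\sup_{\|u\|\le1}\|u\star_\Gamma v\|=O_m(\sqrt{\eps\log n}).
\end{equation}

For $v=z$, the matrix of this map is $n^{-1/2}\sum_kz_kW_k$, where the $W_k$ are weighted shifts of bounded norm. So (T2) applies with $v_n^2\le C\zeta$.

For $v=\xi$, the matrix is the centred average of the matrices $W(\Theta_l)\Gamma W(\Theta_l)^*$, where $W(\theta):=\mathrm{diag}(e^{it\theta})$. We have $\|\Gamma\|\le C\nu$. Comparison with the uniform density gives $\E_fW\Gamma\Gamma^*W^*\preceq2\,\mathrm{diag}(\Gamma\Gamma^*)$, which has norm $O(\nu)$. The same holds for $\Gamma^*\Gamma$. So (T2) applies with $v_n^2+c_n\le C\eps$.

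\medskip\noindent\emph{Step 2: the prior.}
If $j$ and $k=t-j$ have the same sign and $0<|j|,|k|<\nu$, let
\[
\Gamma_0(t,j):=\frac{\beta(-t/\nu,j/\nu,k/\nu)}{2s_js_k},
\]
and let $\Gamma_0(t,j):=0$ otherwise. This array is bounded by \eqref{eq:betabd}. Put
\[
Q:=z\star_{\Gamma_0}z,\qquad x^\circ:=z+Q .
\]
These sequences are supported on $I:=\{0<|t|<2\nu\}$. Let $I^+:=\{t\in I:a_t\ge1/2\}$, let $x^+$ be the restriction of $x^\circ$ to $I^+$, and put $B^+:=\sum_{I^+}b_t\lambda_t$. Then $B^+\asymp|I^+|\asymp B$. Define
\[
\Delta(z):=\frac{\big|\|ax^\circ\|^2-B\big|+\big|\|ax^+\|^2-B^+\big|}{B}+\|(x^\circ)^\vee\|_\infty+\|(x^+)^\vee\|_\infty .
\]

Wick's formula and (T3) give
\[
\|z\|=O_m(\sqrt\nu),\qquad \|az\|^2-B=O_m(\sqrt B),\qquad \|Q\|+|\langle a^2z,Q\rangle|=O_m(\eta),
\]
and similarly on $I^+$. The first term of $\Delta$ is therefore $O_m(B^{-1/2}+\eps)$. The functions $(x^\circ)^\vee$, $(x^+)^\vee$ and $z^\vee$ have pointwise second moments $O(\zeta)$. By (T3) and (T4), their supremum norms are $O_m(n^{-\delta})$.

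Fix a small $\delta_0>0$. On $\{\Delta\le\delta_0\}$, set
\[
x:=x^\circ+\kappa x^+,\qquad 1+\kappa:=\left(1+\frac{B-\|ax^\circ\|^2}{\|ax^+\|^2}\right)^{1/2}.
\]
Then $\|ax\|^2=B$ and $\|x^\vee\|_\infty\le C\Delta\le1/2$. So $g=1+x^\vee$ defines a density in $\cF$.

Let $\chi:=\exp\{-\Delta/(\delta_0-\Delta)\}$ if $\Delta<\delta_0$, and $\chi:=0$ otherwise. This function of $z$ is Lipschitz. Its support is compact, because $z$ can be recovered recursively from $x^\circ$. Reweight the Gaussian law of $z$ by $\chi$, and let $\mu_n$ be the resulting law of $f$.

Since $\Delta\to0$ in probability, the reweighted law has density at most $1+o(1)$ with respect to the Gaussian law. The bounds above therefore remain valid under the prior. By \eqref{eq:op}, the derivative of $z\mapsto x^\circ$ has norm $O_m(1)$. Also, $\chi/(\delta_0-\Delta)^q$ is bounded for every $q$. Hence, under the prior,
\begin{equation}\label{eq:kappa}
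\kappa=O_m(B^{-1/2}+\eps),\quad \|\nabla\kappa\|=O_m(B^{-1/2}),\quad \|\nabla\log\chi\|=O_m(1),\quad \|x^+\|\le C\sqrt B .
\end{equation}

Here $\sigma(f)=\|dx\|^2=(1+\kappa)^2\|dQ\|^2$. Under the Gaussian law, $\E|Q_t|^2=2n^{-1}\sum_j\Gamma_0(t,j)^2s_js_{t-j}$. Passing to Riemann sums gives
\begin{equation}\label{eq:slack}
\E\sigma\le\{J''+o(1)\}\eta^2 .
\end{equation}
These sums, and those in Step 5, converge because the integrands are almost everywhere continuous, have bounded support, and are $O(|u_2u_3|^{-r})$.

\medskip\noindent\emph{Step 3: integration by parts in the posterior.}
We use Gaussian integration by parts, in the spirit of \citet{St81} and of the van Trees inequality \citep{GL95}. Let $\partial_t$ be the Wirtinger derivative with respect to $z_t$, with $z_t$ and $z_{-t}=\bar z_t$ treated as separate variables. Put $\rho^\circ:=bz-\lambda\xi$ and
\[
e_t:=\partial_{-t}\log\Big\{\chi\prod_lg(\Theta_l)\Big\}-\xi_t,\qquad 0<|t|<\nu .
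\]
For $|t|\ge\nu$ we have $\rho^\circ_t=0$, and we set $e_t:=0$. Since $b_ts_t=\lambda_t$, any function $F$ of $z$ and the sample that is smooth in $z$ satisfies
\begin{equation}\label{eq:ibp}
\E_*[\rho^\circ_tF]=\lambda_t\E_*[\partial_{-t}F+e_tF].
\end{equation}
Taking $F=1$ gives
\begin{equation}\label{eq:post}
\E_*\rho=\E_*[\lambda e+b(x-z)].
\end{equation}

For $t\in I$, let $S_t:=n^{-1/2}\sum_le^{it\Theta_l}/g(\Theta_l)$, which is centred given $z$. Let $S^+$ be the restriction of $S$ to $I^+$, and put $\tilde S:=S+\kappa S^+$ and $\Gamma_1(t,j):=2\Gamma_0(j,t)$. The chain rule gives, for $0<|t|<\nu$,
\begin{equation}\label{eq:e}
e_t=(\tilde S-\xi)_t+(\tilde S\star_{\Gamma_1}z)_t+\langle S,x^+\rangle\,\partial_{-t}\kappa+\partial_{-t}\log\chi .
\end{equation}
By (T1), both $\|S^+\|$ and $\langle S,x^+\rangle$ are $O_m(\sqrt B)$. By \eqref{eq:kappa}, the last two terms of \eqref{eq:e} have norm $O_m(1)$, while $\kappa S^+$ and $\kappa x^+$ have norm $O_m(1+\eps\sqrt\nu)$. These orders are $o(\eta)$.

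Let $G$ be a bounded function on the circle that depends only on $z$. By (T1), the centred vector
\[
n^{-1/2}\sum_l\{e^{it\Theta_l}G(\Theta_l)-\E_fe^{it\Theta_l}G(\Theta_l)\},\qquad t\in I,
\]
has norm $O_m(\sqrt\nu\|G\|_2+\sqrt\eps\|G\|_\infty)$ conditionally on $z$. For $G=1/g-1$, this vector is $S-\xi$ on $I$. Hence
\begin{equation}\label{eq:score}
\|(S-\xi)1_I\|=O_m(\sqrt{\nu\zeta}+\sqrt\eps).
\end{equation}
For $G=1/g-1+z^\vee=(g-1)^2/g-(x-z)^\vee$, the vector is $S-\xi+\xi\star_{\mathbf 1}z$ on $I$. Here $\|G\|_2=O_m(n^{-\delta}\sqrt\eps)$ and $\|G\|_\infty=O_m(1)$, so its norm is $O_m(n^{-\delta}\eta)$.

Write $u\approx v$ when $\E\|u-v\|^2=o(\eta^2)$. The preceding bounds and \eqref{eq:op} give $\|e\|=O_m(\eta\sqrt{\log n})$ and
\begin{equation}\label{eq:bil}
\E_*\rho\approx\E_*\big[b\,(z\star_{\Gamma_0}z)+\lambda\,(\xi\star_{\Gamma_1-\mathbf 1}z)\big].
\end{equation}

\medskip\noindent\emph{Step 4: a second integration by parts.}
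We show that $\E_*[\rho^\circ\star_\Gamma v]\approx0$ for $v\in\{z,\xi\}$ and every array $\Gamma$ as in Step 1. By \eqref{eq:ibp},
\[
\E_*(\rho^\circ\star_\Gamma v)_t=\E_*\Big[\{(\lambda e)\star_\Gamma v\}_t+n^{-1/2}\sum_j\Gamma(t,j)\lambda_j\partial_{-j}v_{t-j}\Big].
\]
By \eqref{eq:op}, the first term has norm $O_m(\eta\sqrt\eps\log n)$. For $v=z$, the second term vanishes because $t\ne0$. For $v=\xi=y-x$, its modulus is at most
\[
C\eps|z_t|+Cn^{-1/2}\|x^+\|\,\|\nabla\kappa\| ,
\]
so its norm is $O_m(\eps\sqrt\nu+\sqrt\eps)$. All these orders are $o(\eta)$.

Put $y^\circ:=z+\xi$. Then $z=\lambda y^\circ+\rho^\circ$ and $\xi=by^\circ-\rho^\circ$. Replace $z$ by $\lambda y^\circ$ and $\xi$ by $by^\circ$ in \eqref{eq:bil}, one factor at a time. Each difference is a sum of terms $\rho^\circ\star_\Gamma z$ and $\rho^\circ\star_\Gamma\xi$, so its posterior mean is negligible.

Now collect the coefficient of $n^{-1/2}b_jb_ky^\circ_jy^\circ_k$, where $j+k=t$, and symmetrize it in $(j,k)$. The array $-\mathbf 1$ contributes $-\lambda_t(s_j+s_k)/2$. The remaining contribution is $b_t\beta/2$. It comes from $\Gamma_0$ if $j$ and $k$ have the same sign, and from $\Gamma_1$ otherwise. The total is $H^*(-t/\nu,j/\nu,k/\nu)$. Therefore
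\[
\E_*\rho\approx\E_*[y^\circ\star_{\Gamma_2}y^\circ],\qquad \Gamma_2(t,j):=H^*(-t/\nu,j/\nu,k/\nu)\,b_jb_k,
\]
where $\Gamma_2(t,j):=0$ if $k=0$. The array $\Gamma_2$ is bounded and symmetric in $(j,k)$.

\medskip\noindent\emph{Step 5: the variance.}
Given $z$, the variable $(y^\circ\star_{\Gamma_2}y^\circ)_t$ is the sum of four terms:
\begin{itemize}
\item the constant $(z\star_{\Gamma_2}z)_t$;
\item the centred linear statistic $2(\xi\star_{\Gamma_2}z)_t$;
\item the degenerate $U$-statistic formed by pairs of distinct observations in $(\xi\star_{\Gamma_2}\xi)_t$;
\item the diagonal part $n^{-1}\sum_j\Gamma_2(t,j)\{y_t-n^{-1/2}(y_jx_k+x_jy_k-x_jx_k)\}$.
\end{itemize}
As a sequence in $t$, the diagonal part has norm $O_m(\eps\sqrt\nu)$, which is negligible. The first three terms are conditionally orthogonal. Comparison with the uniform density bounds the conditional variances of the second and third by
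\[
4\|g\|_\infty n^{-1}\sum_j\Gamma_2(t,j)^2|z_k|^2\qquad\text{and}\qquad 2\|g\|_\infty^2n^{-1}\sum_j\Gamma_2(t,j)^2 .
\]
We have $\|g\|_\infty=1+O_m(n^{-\delta})$, and Wick's formula applies to the first term. By Jensen's inequality,
\[
\E\|\E_*\rho\|^2\le\frac{2+o(1)}n\sum_{t,j}\Gamma_2(t,j)^2(1+s_j)(1+s_k)+o(\eta^2).
\]
Since $1+s_j=1/b_j$, \eqref{eq:Jprime} shows that the right side is $\{J'+o(1)\}\eta^2$. With \eqref{eq:slack}, this gives $\cE(\mu_n)\le\{J_r+o(1)\}\eta^2$. This completes the proof of \eqref{eq:goal} and of the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:smooth}]
First assume C1) with $r\ge1/2$, or C2) with $\alpha<1$. Repeat Steps 2 and 3 of the preceding proof with $\Gamma_0=\Gamma_1=0$ and $I=\{0<|t|<\nu\}$.

We still have $B^+\asymp|I^+|\asymp B\to\infty$. Under C1), these quantities have order $\nu$. Under C2), they have order $\nu^{1-\alpha}$, because
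\[
\alpha\nu^{\alpha-1}(\nu-t)\le\nu^\alpha-t^\alpha\le\nu^{\alpha-1}(\nu-t),\qquad 0<t<\nu .
\]
Since $Q=0$, the first term of $\Delta$ is $O_m(B^{-1/2})$. Hence $\Delta\to0$ in probability, and \eqref{eq:kappa} holds with $\kappa=O_m(B^{-1/2})$. Equations \eqref{eq:e} and \eqref{eq:score} give
\[
\|e\|=O_m(1+\sqrt{\nu\zeta})=O_m(1).
\]
Also, $\|x-z\|=O_m(1)$ and $\sigma(f)=0$. By \eqref{eq:post}, $\cE(\mu_n)=O(1)$. As $\cE\ge0$, Lemma \ref{lem:red} gives the result.

Now assume C2) with $\alpha\ge1$, and let $N:=\lfloor(\tau^{-1}\log n)^{1/\alpha}\rfloor$. The wrapped sinc kernel with cut-off $N$ has MISE at most $N/(\pi n)+L/n$ on $\cF$.

For the lower bound, fix a small $\delta_0>0$ and put $\ell_t:=\delta_0(N+1-t)^{-1}e^{-\tau t^\alpha/2}$. For $1\le t\le N$, give the real and imaginary parts of $\phi_t$ independent priors with density $\ell_t^{-1}\cos^2\{\pi u/(2\ell_t)\}$ on $[-\ell_t,\ell_t]$. Set $\phi_t=0$ for $t>N$. Since $t(N+1-t)\ge N$, we have $\|g-1\|_\infty\le C/N$. For large $n$, the prior is supported on $\cF$.

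Each real coordinate has sample Fisher information at most $2n(1+C/N)$ and prior information $\pi^2/\ell_t^2$. The van Trees inequality \citep{GL95} bounds its Bayes risk below by the reciprocal of the sum of these two quantities. Since $N^\alpha-t^\alpha\ge N-t$,
\[
\pi nR_n\ge\sum_{t=1}^N\Big\{1-\frac CN-C(N+1-t)^2e^{-\tau(N-t)}\Big\}\ge N-C .
\]
Thus both $R_n$ and $R_n^K$ equal $N/(\pi n)+O(n^{-1})$, and Theorem \ref{th:kernel} completes the proof.
\end{proof}

\end{document}
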